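\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Joint distribution functions of order statistics from a fixed number of populations, in polylogarithmic time per order statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint cumulative distribution function of $k$ order statistics of $m$ independent observations from $N$ populations is computed deterministically, with relative error $2^{-b}$, in $(N+k)\,[D(b+B+\log m)]^{O(D)}$ bit operations, where $D\le\min(N,k+1)$. The populations are arbitrary, and their probabilities between consecutive arguments are given as $B$-bit rational numbers. For a fixed number of populations, the cost is thus linear in $k$ and polynomial in the number of digits and the logarithm of the sample size. For fixed $k$, the same holds with $N$ in place of $k$. In contrast, when the sample sizes are written in binary, computing two-sided rectangle probabilities to $b$ digits is \#P-hard already for two populations.
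\end{abstract}

\section{INTRODUCTION}

Finite-sample statements about the procedure of Benjamini and Hochberg (1995) depend on the joint distribution of sorted $p$-values, some from null hypotheses and some from alternatives. Quantiles of pooled strata lead to the same distribution. The samples can be very large and the probabilities very small, so one wants a guaranteed number of significant digits at a cost that grows slowly with the sample size.

For $m$ observations from one population, the joint distribution function of all the order statistics can be found in $O(m^2)$ operations (Moscovich, 2020).

For different populations, Bapat and Beg (1989) expressed the distribution function as a sum of permanents. Glueck et al.\ (2007) used the block structure of these permanents to compute the distribution of a fixed number $k$ of order statistics from two populations in $O(m^{2k})$ operations. Recursions handle arbitrary populations in $O(km^{k+1})$ operations (Boncelet, 1987; Kiah et al., 2021), and all order statistics from two populations in $O(m^4)$ operations (von Schroeder and Dickhaus, 2020). Galgana et al.\ (2021) obtained a cost polynomial in $m$ and $k$ for each fixed number $N$ of populations. The randomized scheme of Chen and Liu (2026) for weighted integer flows (see also OpenAI, 2026) applies for all $N$ and $k$, at a cost polynomial in $m$ and in the reciprocal of the error.

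All of these bounds grow like a power of $m$. Yet the problem is specified by $N$ sample sizes, $k$ ranks, and $N(k+1)$ probabilities, so its length grows only like $\log m$.

We show that, when either $N$ or $k$ is bounded, the distribution function can be computed to $b$ binary digits in time $N+k$ times a polynomial in $\log m$, $b$, and the length $B$ of the given probabilities (Theorem \ref{thm:main}). We assume no smoothness or overlap of the populations, and no lower bound on the answer. The one-sided form of the event is essential. For two-sided bounds, the same task is \#P-hard with two populations (Theorem \ref{thm:hard}).

The method writes the answer as a point probability of a random vector of bounded dimension, and inverts its characteristic function. The main step is Theorem \ref{thm:slab}: however many constraints there are, the high frequencies of this vector come from a single thin slab. Several ingredients are borrowed. Tilting followed by Fourier inversion is the saddlepoint method, as in Barvinok and Hartigan (2010). Diakonikolas et al.\ (2016) exploited the rapid decay of the characteristic function of unconstrained cell counts; that decay fails here. Exchanging pieces of two independent paths goes back to Karlin and McGregor (1959); see also Sheffield (2005). Khmaladze and Shinjikashvili (2001) used the Poisson process to compute with one population.

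\section{NOTATION AND PRELIMINARIES}

Population $s=1,\ldots,N$ has distribution function $G_s$ and supplies $m_s\ge1$ observations. All $m=\sum m_s\ge2$ observations are independent, and $Y_1\le\cdots\le Y_m$ are their order statistics. Given $0=n_0<n_1<\cdots<n_k\le m$ and $y_1\le\cdots\le y_k$, we seek
\[
F=\Pr\{Y_{n_1}\le y_1,\ldots,Y_{n_k}\le y_k\}.
\]
Put $y_0=-\infty$ and $y_{k+1}=\infty$. Cell $j$ is the interval $(y_{j-1},y_j]$, and $p_{sj}=G_s(y_j)-G_s(y_{j-1})$. The input consists of the $m_s$ and $n_j$ in binary, and the $p_{sj}$ as ratios of $B$-bit integers. The output is a floating-point number. Operations are bit operations on a random access machine.

If $n_k<m$, put $K=k+1$ and $n_K=m$. Otherwise put $K=k$. Then $F$ is the probability that the counts in the first $K$ cells belong to
\[
\mathcal A=\Big\{a\in\mathbb Z_{\ge0}^K:\ a_1+\cdots+a_j\ge n_j\text{ for all }j,\ \sum_j a_j=m\Big\}.
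\]
Let $D=\min(N,K)$, and let $L$ be the least even integer with
\[
L\ge C_0D(b+B+\log m),
\]
where $b,B\ge1$ and $C_0$ is a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants that do not depend on $C_0$. A quantity is \emph{negligible} if its modulus is at most $e^{-cL}$. Taking a square root, or multiplying by $2^b(mL)^{O(D)}$, preserves negligibility. We write $x^a=\prod x_j^{a_j}$, $a!=\prod a_j!$, and $a(T)=\sum_{j\in T}a_j$.

We use the following published results.

\begin{enumerate}
\item[(P1)] Let $J$ be a nonempty set of nonnegative integer vectors defined by a fixed sum and by integer bounds on the coordinates and on the initial partial sums. Such a set is M-convex, so $\sum_{a\in J}x^a/a!$ is Lorentzian. Lorentzian polynomials are log-concave on the positive orthant, and remain Lorentzian under substitution of nonnegative linear forms (Br\"and\'en and Huh, 2020).

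\item[(P2)] A polynomial $Z=\sum Z_ax^a$ is \emph{denormalized Lorentzian} if $\sum Z_ax^a/a!$ is Lorentzian. This class contains the Lorentzian polynomials and is closed under products (Br\"and\'en and Huh, 2020). If such a $Z$ has degree $M$ in $D$ variables and $\sum a_j=M$, then $Z_a\ge[e(M+1)]^{-D}\inf_{x>0}Z(x)/x^a$ (Br\"and\'en et al., 2023).

\item[(P3)] If nonnegative functions on a finite distributive lattice satisfy $g_1(x)g_2(y)\le g_3(x\wedge y)g_4(x\vee y)$, then $\sum g_1\sum g_2\le\sum g_3\sum g_4$ (Ahlswede and Daykin, 1978).

\item[(P4)] A convex function given by an approximate evaluation oracle can be minimized over a rational box, to a prescribed additive error, in oracle-polynomial time (Gr\"otschel et al., 1988, Section 4.3).
\end{enumerate}

If a count $X$ has mean $\mu$ and $\E t^X$ is log-concave in $t>0$, then $\E t^X\le e^{\mu(t-1)}$. Hence
\begin{equation}\label{eq:tail}
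\Var X\le\mu,\qquad \Pr\{|X-\mu|>r\}\le2\exp\Big(-\frac{r^2}{2\mu+2r/3}\Big).
\end{equation}
We also use two elementary facts on polynomials $P$ of degree $n$ on an interval of length $h$. Interpolation at $n+1$ Chebyshev nodes has norm at most $n+1$ in the maximum norm, and Markov's inequality gives $\max|P'|\le2n^2h^{-1}\max|P|$.

Finally, $F$ is a sum of at most $K^m$ products of $m$ of the $p_{sj}$, so it is either $0$ or at least $2^{-Bm}$. Replacing every zero $p_{sj}$ by $\eta=(2^{B+b+4}K)^{-m}$ increases the sum by at most $2^{-Bm-b-4}$. It suffices to compute the modified sum with relative error $2^{-b-2}$, and to report $0$ if the result is below $2^{-Bm-1}$. From now on $F$ denotes that sum, and $\eta\le p_{sj}\le1$. The floating-point exponent of $\eta$ has $O(L)$ bits.

\section{THE DISTRIBUTION FUNCTION AS A POINT PROBABILITY}

We first write $F$ as the coefficient of a monomial $x^{r^*}$ in a polynomial $Z$ in $D$ variables.

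\emph{Case 1: $D=N$.} Put
\[
V(q)=\sum_{a\in\mathcal A}\frac{q^a}{a!},\qquad q_j(x)=\sum_s x_sp_{sj},\qquad Z(x)=m_1!\cdots m_N!\,V(q(x)),
\]
and $r^*=(m_1,\ldots,m_N)$. By the multinomial theorem, the coefficient of $x^{r^*}$ is $F$. Written out, this is the several-population formula of Glueck et al.\ (2007).

\emph{Case 2: $D=K<N$.} Put $U=mL$,
\[
Z(x)=\prod_s\Big(\sum_{j\le K}p_{sj}x_j\Big)^{m_s}\prod_{j<K}\sum_{u_j=0}^{U}x_{j+1}^{u_j}x_j^{U-u_j},
\]
and $r^*_j=n_j-n_{j-1}+U\one_{j<K}$. Cell counts $a$ contribute to the coefficient of $x^{r^*}$ exactly when $u_j=a_1+\cdots+a_j-n_j$ for all $j<K$. Since $u_j\ge0$, that coefficient is again $F$.

In both cases $Z$ is denormalized Lorentzian of degree $M\le mL^2$, by (P1) and (P2). Define the convex function
\[
\varphi(\xi)=\log Z(e^{\xi_1},\ldots,e^{\xi_D})-r^*\cdot\xi .
\]
Let $\Xi$ be the set of $\xi$ with $\xi_1=0$ that satisfy $|\xi_s|\le2^L$ in Case 1, and $1/m\le\xi_j-\xi_{j+1}\le2^L$ in Case 2.

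\begin{theorem}\label{thm:tilt}
Let $\xi\in\Xi$ satisfy $\varphi(\xi)\le\min_\Xi\varphi+1$. Let $R$ be the random vector with $\Pr\{R=r\}$ proportional to $Z_re^{r\cdot\xi}$. Then
\[
F=e^{\varphi(\xi)}\Pr\{R=r^*\},\qquad \Pr\{R=r^*\}\ge(mL)^{-O(D)}.
\]
\end{theorem}

\begin{proof}
The identity is immediate. By (P2), it remains to show that $\min_\Xi\varphi\le\inf\varphi+O(D\log(mL))$. Adding a constant to all coordinates does not change $\varphi$.

In Case 1, the term with all observations in the first cell gives
\[
\varphi(\xi)-\varphi(0)\ge\max_s\xi_s-\min_s\xi_s-m\log(NK/\eta).
\]
So $\Xi$ contains a global minimizer.

In Case 2, put $\rho_j=e^{\xi_{j+1}-\xi_j}$. Then $e^\varphi=A(\rho)\prod_j\sum_{u=0}^U\rho_j^u$, where $A$ is a Laurent polynomial with nonnegative coefficients and exponents in $[-m,m]$. Lowering any $\rho_j>e^{-1/m}$ to $e^{-1/m}$ multiplies $e^\varphi$ by at most $e(U+1)$, because $U\ge m$. When all $\rho_j\le e^{-1/m}$, the term with all observations in the first cell gives $A(\rho)\ge\eta^m/\min_j\rho_j$. When all $\rho_j=e^{-1/m}$, we have $e^\varphi\le K^m[e(U+1)]^K$. So the minimum under the restriction $\rho_j\le e^{-1/m}$ is attained in $\Xi$.
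\end{proof}

\section{STRUCTURE OF THE CHARACTERISTIC FUNCTION}

Let $\Phi(\theta)=\E e^{\ii\theta\cdot R}$. For $0<\alpha\le\pi$, say that $\theta$ \emph{$\alpha$-separates} a set $T$ of indices if $\theta_i$ and $\theta_j$ are at distance at least $\alpha$ modulo $2\pi$ whenever $i\in T$ and $j\notin T$. In that case, if independent copies $I,I'$ of a random index lie in $T$ with probability $\omega$, then
\begin{equation}\label{eq:damp}
|\E e^{\ii\theta_I}|^2=\E\cos(\theta_I-\theta_{I'})\le\exp[-c\alpha^2\omega(1-\omega)].
\end{equation}

We will compare two independent samples. Given their union, the difference of their counting functions is a random walk in a symmetric tube, so we study such walks first.

\begin{theorem}\label{thm:tube}
Let $w_0,\ldots,w_{2m}$ be nonnegative integers with $w_t\equiv t\pmod2$ and $w_0=w_{2m}=0$. Let $\sigma$ be uniform on the sequences in $\{-1,1\}^{2m}$ whose partial sums $d_t$ satisfy $|d_t|\le w_t$. Put $\ell(t)=\min_j(w_j^2+|t-j|)$. Color the indices red and blue, let $0<\alpha\le\pi$, and suppose that
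\begin{equation}\label{eq:narrow}
\begin{gathered}
\ell(t)\le L^3|J|\text{ for all }t\in J,\text{ whenever }J\text{ is an interval}\\
\text{with at least }L^4/\alpha^2\text{ indices of each color.}
\end{gathered}
\end{equation}
Then at least one of the following holds.
\begin{enumerate}
\item[(a)] The probability that $|\sigma(\mathrm{red})|>L^{22}/\alpha$ is negligible.
\item[(b)] $\E\exp(\frac{\ii}{2}\sum_j\theta_j\sigma_j)$ is negligible for every $\theta$ that $\alpha$-separates the red indices.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: basic estimates.} By symmetry, the number of upward steps in a set $A$ has mean $|A|/2$. By (P1), it satisfies \eqref{eq:tail}. So $\Var\sigma(A)\le2|A|$, and $|\sigma(A)|\le L\sqrt{|A|}$ except with negligible probability. Consequently $\E d_t^2\le4\ell(t)$, and $d_t^2\le4L^2\ell(t)$ for all $t$ except with negligible probability.

By induction, the number of admissible paths from either end of the tube to $(t,y)$ is a nonincreasing function of $|y|$, for $y\equiv t\pmod 2$. This has two consequences. First, a step from a nonzero value is toward zero with probability at least $1/2$. Second, the law of $d_t$ is symmetric and unimodal, so by Chebyshev's inequality
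\begin{equation}\label{eq:center}
\Pr\{|d_t|\le r\}\ge\frac{cr}{r+\sqrt{\ell(t)}}\qquad(r\ge1).
\end{equation}
Two copies of the Markov chain $|d|$ cannot cross without meeting. Therefore \eqref{eq:center} also holds conditionally on any history that ends at a zero of $d$ at or before time $t$.

\emph{Step 2: a grid with frequent zeros.} Put $t_0=0$. Let the block $J_i=(t_i,t_{i+1}]$ have length $1$ if $\ell(t_i)\le L^7$, and $\lfloor\ell(t_i)/L^4\rfloor$ otherwise. The function $\ell$ is $1$-Lipschitz, so the blocks end exactly at $2m$, and
\[
\ell(t_i)\le2L^7\min(|J_{i-1}|,|J_i|).
\]
Any run of $L^{11}$ consecutive blocks contains a block $J_i$ such that $t_i$ is at least $CL^9|J_i|$ from the end of the run. Otherwise the remaining distance would shrink by a factor $1-1/(CL^9)$ at every block and fall below $1$. If $d_{t_i}^2\le4L^2\ell(t_i)\le4L^9|J_i|$, comparison with simple random walk shows that $d$ vanishes before the end of the run with conditional probability at least $1/2$, for a suitable $C$. Apply this to $L$ successive runs. Except with negligible probability, every $L^{12}$ consecutive blocks contain a zero of $d$.

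For each $i$ with $w_{t_i}>0$, define the window $W_i=J_{i-1}\cup J_i$, and let $v_i$ be the smaller of its two color counts. A window is either \emph{short}, of length $2$, or \emph{long}, with $L^3\le|W_i|\le3\ell(t_i)/L^4$. By \eqref{eq:narrow}, $v_i\le L^4/\alpha^2$ in both cases. Put $v=\sum v_i$.

\emph{Step 3: if $v\le L^{21}/\alpha^2$, then (a) holds.} Let $\chi_i=1$ if red is the majority color of $J_i$, and $\chi_i=0$ otherwise, breaking ties arbitrarily. Summation by parts gives
\[
\sigma(\mathrm{red})=\sum_i(\chi_{i-1}-\chi_i)d_{t_i}+\sigma(A_1)-\sigma(A_2),
\]
where $A_1$ and $A_2$ are the red and blue indices in the minority of their blocks. A block with $w_{t_i}=0$ is a singleton, so $|A_1|+|A_2|\le v$. The last two terms are therefore $O(L\sqrt v)$ except with negligible probability.

If $\chi_{i-1}\ne\chi_i$ and $w_{t_i}>0$, then $\ell(t_i)\le4L^7v_i$. So the squares of the terms in the first sum add up to at most $16L^9v$, except with negligible probability. Given $|d|$, the excursions from zero have independent uniform signs. By Step 2, each contains $O(L^{12})$ grid points. The Cauchy--Schwarz and Hoeffding inequalities now bound the first sum by $CL^{11}\sqrt v$, except with negligible probability. This proves (a).

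\emph{Step 4: if $v>L^{21}/\alpha^2$, then (b) holds.} Let $d^-,d^+$ be the values of $d$ at the two ends of $W_i$. Call a short window \emph{good} if $d^-=d^+$ and $|d^-|\le1$. Call a long window \emph{good} if $|d^-|\le\sqrt{\ell(t_i)}/4$ and $|d^+-d^-|\le L\sqrt{|W_i|}$.

Condition on $d^-,d^+$ for a good window. If it is short, both orders of its two steps are admissible, because $w_{t_i}$ is positive and has the parity of $t_i$. If it is long, then $w_t\ge0.9\sqrt{\ell(t_i)}$ throughout. By Hoeffding's inequality for sampling without replacement, a uniformly random order of its steps is admissible except with negligible probability. In both cases, between a quarter and three quarters of the steps are upward.

Fix $v_i$ disjoint red--blue pairs in the window. In a uniformly random order, each pair has opposite signs with probability at least $3/8$. Given the pair sums and the other steps, each such pair contributes a factor of modulus at most $\cos(\alpha/2)$ to the expectation in (b). By convexity, the factor contributed by the window has modulus at most
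\[
1-\tfrac38[1-\cos^{v_i}(\alpha/2)]\le1-\kappa_i,\qquad\kappa_i=c\alpha^2v_i/L^4,
\]
up to a negligible error.

Keep only the windows in one residue class of $i$ modulo $2L^{12}$, chosen so that $\sum\kappa_i\ge cL^5$. Given $d$ at their ends, these windows and the stretches between them are independent. It thus suffices to show that $\E\prod_i(1-\kappa_i\one_{W_i\text{ good}})$ is negligible.

Start from a zero that precedes $W_i$. If $W_i$ is long, \eqref{eq:center} gives probability at least $c$ for the condition on $d^-$. If $W_i$ is short, \eqref{eq:center} and the drift toward zero make it good with probability at least $cL^{-7/2}\ge2L^{-4}$. The absence of a zero between two retained windows, and an excessive increment on a long window, both have negligible probability. Let $\mathcal F_i$ be the history to the end of the previous retained window. By Markov's inequality for the conditional probabilities of these two exceptions, outside an event of negligible probability,
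\[
\pi_i:=\Pr\{W_i\text{ good}\mid\mathcal F_i\}\ge L^{-4}\quad\text{for all retained }i.
\]
The product $\prod_i(1-\kappa_i\one_{W_i\text{ good}})/(1-\kappa_i\pi_i)$ has mean $1$. Outside the exceptional event, its denominator is at most $\exp(-L^{-4}\sum\kappa_i)\le e^{-cL}$. This proves (b).
\end{proof}

\begin{theorem}\label{thm:slab}
Let $R$ be as in Theorem \ref{thm:tilt}. For every nonempty proper $T\subset\{1,\ldots,D\}$ and every $0<\alpha\le\pi$, there are $\beta\in[0,M]$ and a nonnegative measure $\nu$ of mass at most $1$, carried by
\[
\{r\in\mathbb Z^D:\ |r(T)-\beta|\le L^{23}/\alpha\},
\]
such that $\Phi(\theta)-\sum_r\nu(r)e^{\ii\theta\cdot r}$ is negligible for all $\theta$ that $\alpha$-separate $T$.
\end{theorem}

\begin{proof}
We begin with Case 1. Divide $[0,1]$ into consecutive cells with lengths proportional to $q_j(e^\xi)$ and right ends $\gamma_j$. Divide cell $j$ into pieces labeled $s$, with lengths proportional to $e^{\xi_s}p_{sj}$. Take $m$ independent uniform points, let $S(A)$ count those in $A$, and write $S(u)=S([0,u])$. Condition on $S(\gamma_j)\ge n_j$ for all $j$. The label counts then have the law of $R$.

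Call the labels in $T$ red and the others blue, and put $\mu(A)=\E S(A)$. By (P1), $S(A)$ satisfies \eqref{eq:tail}. A union bound over a grid of unit $\mu$-mass for each color shows that, except with negligible probability,
\begin{equation}\label{eq:regular}
|S(A)-\mu(A)|\le L\sqrt{1+\mu(A)}
\end{equation}
whenever $A$ is the red part or the blue part of an interval.

\emph{Step 1: windows.} Put $v=L^3/\alpha^2$. Call an interval \emph{mixed} if each color has $\mu$-mass at least $v$ in it. Repeatedly select a mixed interval of least mass whose interior misses those already selected, until none remains. Call the selected intervals windows. Every mixed interval meets a window of no greater mass.

For a window $W=(u,u']$, put
\[
\Lambda_W=\min_{\gamma_j\in W}[S(\gamma_j)-n_j],\qquad
\bar\Lambda_W=S(u)+\min_{\gamma_j\in W}[\mu((u,\gamma_j])-n_j],
\]
with $\min\emptyset=\infty$. Under \eqref{eq:regular}, these are both infinite or differ by at most $3L\sqrt{\mu(W)}$. Call $W$ \emph{high} if $\bar\Lambda_W>3L\sqrt{\mu(W)}$. The event $H$ that no window is high consists of upper bounds $S(u)\le h_W$ at the left ends of the windows, where $h_W$ is an integer or $-\infty$. Since $\Lambda_W\ge0$, \eqref{eq:regular} implies
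\begin{equation}\label{eq:pinch}
S(u)\ge h_W-6L\sqrt{\mu(W)}.
\end{equation}

\emph{Step 2: high windows contribute little.} Condition on $S$ at the ends of all windows. Outside an event of negligible probability, the conditional probability that \eqref{eq:regular} fails is at most some negligible $\delta$. Suppose that this is so and that $W$ is high. Then $\Lambda_W=0$ has conditional probability at most $\delta$.

The $n$ points in $W$ are independent of the other points. Their law is the law $\Pr_0$ of independent uniform points in $W$, conditioned on $\Lambda_W\ge0$. Let $p=\Pr_0\{\Lambda_W\ge0\}$. Resampling one point changes $\Lambda_W$ by at most $1$, so the Efron--Stein inequality gives
\[
p(1-p)\le n\Pr\nolimits_0\{\Lambda_W=0\}\le mp\delta .
\]
The conditional law is therefore within $m\delta$ of $\Pr_0$ in total variation. By \eqref{eq:regular}, each color has mean count at least $v/4$ under $\Pr_0$. By \eqref{eq:damp}, the factor that $W$ contributes to the conditional characteristic function is negligible. Thus
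\begin{equation}\label{eq:low}
\Phi(\theta)-\E[\one_He^{\ii\theta\cdot R}]\quad\text{is negligible.}
\end{equation}

\emph{Step 3: two copies.} Take an independent copy of the sample, marked by primes. Condition on $H\cap H'$ and on the $2m$ merged points. Put $\sigma_j=1$ if the $j$th merged point belongs to the first sample, and $\sigma_j=-1$ otherwise. At a location with $t$ merged points to its left, the two counts are $(t\pm d_t)/2$. A common lower bound $n_j$ becomes $|d_t|\le t-2n_j$, and a common upper bound $h_W$ becomes $|d_t|\le2h_W-t$. Together with $|d_t|\le t$, these bounds define a tube as in Theorem \ref{thm:tube}, and $\sigma$ is uniform in it.

Suppose that both samples satisfy \eqref{eq:regular}. Let $J$ be an interval of indices with at least $4v$ of each color. Its points span a mixed interval of mass at most $|J|$, which meets a window $W$ with $\mu(W)\le|J|$. At the left end of $W$, \eqref{eq:pinch} gives $w_t\le12L\sqrt{|J|}$. This $t$ is within $4|J|$ of every index of $J$. So $\ell\le L^3|J|$ on $J$, and \eqref{eq:narrow} holds with $\alpha/2$ in place of $\alpha$.

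Let $E$ be the event that $H\cap H'$ occurs and the tube satisfies alternative (a) for $\alpha/2$. It does not depend on $\theta$. On the rest of $H\cap H'$, alternative (b) holds outside an event of negligible probability.

\emph{Step 4: the slab.} Choose $\beta$ to maximize $\Pr(H\cap\{R(T)=\beta\})$. Let $\zeta$ be a sum of $L$ independent uniform variables on $[-\alpha/2L,\alpha/2L]$, and put $g(t)=\E e^{\ii\zeta t}$. Then $0\le g\le1$, $g(0)=1$, and $g(t)\le2^{-L}$ for $|t|\ge4L/\alpha$. Put
\[
\Gamma=\E[\one_{H'}g(R'(T)-\beta)]\ge\frac{\Pr(H)}{m+1}.
\]
By independence,
\[
\Gamma\,\E[\one_He^{\ii\theta\cdot R}]=\E[\one_{H\cap H'}e^{\ii\theta\cdot R}g(R'(T)-\beta)].
\]
Given the merged points and $\zeta$, the phase $\theta\cdot R+\zeta R'(T)$ is a constant plus $\frac12\sum_j\vartheta_j\sigma_j$, where $\vartheta_j=\theta_s-\zeta\one_{s\in T}$ for a point labeled $s$. Since $|\zeta|\le\alpha/2$, the vector $\vartheta$ $(\alpha/2)$-separates the red indices. Hence the contribution from outside $E$ is negligible.

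On $E$ we have $|R(T)-R'(T)|=|\sigma(\mathrm{red})|\le2L^{22}/\alpha$, except with negligible probability. By the decay of $g$, we may also restrict to $|R(T)-\beta|\le L^{23}/\alpha$. Let $\delta'$ be a negligible bound for the total error of these two restrictions. If $\Pr(H)\le\sqrt{\delta'}$, take $\nu=0$. Otherwise put
\[
\nu(r)=\Gamma^{-1}\E[\one_E\one_{R=r}\,g(R'(T)-\beta)]
\]
for $r$ in the slab. This measure has mass at most $1$, and $\delta'/\Gamma\le(m+1)\sqrt{\delta'}$. With \eqref{eq:low}, this proves Case 1.

In Case 2, $R$ is a constant vector plus two kinds of independent terms. One is the vector $a$ of cell counts of $m$ independent observations. The others are $u_j(\mathbf e_{j+1}-\mathbf e_j)$, where $u_j$ is within $e^{-L}$ in total variation of a geometric variable with ratio $\rho_j$.

If $\Var a(T)>L/\alpha^2$, then \eqref{eq:damp} allows $\nu=0$. Otherwise Bernstein's inequality lets us restrict $a$ to $|a(T)-\E a(T)|\le L/\alpha$. The variable $u_j$ affects $R(T)$ only if exactly one of $j,j+1$ is in $T$. In that case restrict it to $u_j<X$, where $X$ is a sum of $L$ independent uniform variables on $\{0,\ldots,\lceil16/\alpha\rceil-1\}$. Put $\vartheta=\theta_{j+1}-\theta_j$. For the geometric law, this changes the characteristic function by at most $|\E(\rho_je^{\ii\vartheta})^X|\le2^{-L}$, since $|1-\rho_je^{\ii\vartheta}|\ge\alpha/4$. Take for $\nu$ the convolution of the resulting measures.
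\end{proof}

\section{ONE POPULATION WITH COMPLEX WEIGHTS}

In Case 1,
\[
\Phi(\theta)=\frac{V(q_1z_1,\ldots,q_Kz_K)}{V(q)},\qquad q=q(e^\xi),\quad z_j=\frac{q_j(e^{\xi+\ii\theta})}{q_j}.
\]
We now evaluate such a ratio, for any $q_j>0$ with $|\log q_j|\le2^{O(L)}$ and any $|z_j|\le1$.

Divide the cells into consecutive groups. Give the group $i+1,\ldots,j$ the rate $\varrho=(n_j-n_i)/(q_{i+1}+\cdots+q_j)$, and give each cell $l$ in it the length $\varrho q_l$. Let $t_j$ be the total length of the first $j$ cells. At the ends of groups, $t_j=n_j$. We call these times, including $0$, \emph{knots}.

Start from single cells, and pool adjacent groups whenever their rates satisfy $\varrho\le\varrho'$. Such a step lowers no $t_j$. To accommodate rounding, we also permit pooling when $\varrho\le(1+m^{-3})\varrho'$, which lowers each $t_j$ by at most $m^{-2}$. After $O(K)$ steps the rates are nonincreasing, and $t_j\ge n_j-1/2$ for all $j$.

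At an interior knot $t_j$, put $f_j=\log(\varrho/\varrho')\ge0$, using the rates to its left and right. Put $f_K=1$, and $f_j=0$ elsewhere. Let $f(W)$ be the sum of the $f_j$ with $t_j\in W$. Define
\[
\psi_j(y)=\one_{y\ge n_j}e^{-f_j(y-n_j)},\qquad z(u)=z_j\ \text{ for }t_{j-1}<u\le t_j.
\]
Let $S$ now be a Poisson process of rate $1$. For $W=(s,t]$ and integers $0\le x,y\le m$, put
\[
P_W(x,y)=\E\Big[\one_{S(t)=y}\prod_{\text{jumps }u\in W}z(u)\prod_{t_j\in W}\psi_j(S(t_j))\ \Big|\ S(s)=x\Big].
\]
Write $\bar P_W$ for the case $z=1$. These matrices multiply over adjacent intervals. Also $|P_W|\le\bar P_W$, and the row and column sums of $\bar P_W$ are at most $1$. Summation by parts in the exponents of the rates gives
\begin{equation}\label{eq:poisson}
V(q_1z_1,\ldots,q_Kz_K)=e^m\prod_{\text{groups}}\varrho^{-(n_j-n_i)}\cdot P_{(0,m]}(0,m).
\end{equation}

Call $S(u)-u$ the \emph{height} at time $u$. On an interval of length at most $\tau$, where $\tau\ge1$, let $\Delta$ be the greatest deviation of the height from its value at one specified end. The maximal form of Bernstein's inequality gives
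\begin{equation}\label{eq:osc}
\Pr\{\Delta>r\sqrt\tau\}\le2e^{-6r/5}\qquad(r\ge12).
\end{equation}

\begin{theorem}\label{thm:pieces}
Let $W=(s,t]$, and let $I$ be an integer interval of length $O(L+L\sqrt{t-s})$. There is a partition of $I$ into $O(L^3)$ intervals, each with a real frequency $\omega$, such that for every $x$ the function $y\mapsto P_W(x,y)$ differs negligibly on each interval from $e^{\ii\omega y}$ times a polynomial of degree at most $L$. The same holds with $x$ and $y$ exchanged. After $KL^{O(1)}$ operations of preprocessing, each such partition and its frequencies can be found in $L^{O(1)}$ operations.
\end{theorem}

\begin{proof}
Consider the lengths $\tau=L^4,4L^4,16L^4,\ldots$ not exceeding $t-s$. If there are none, use singletons. For each $\tau$, let $W'=(t-\tau,t]$, and let $h(\tau)$ be the maximum of $n_j-t_j$ over $t_j\in W'$, with $\max\emptyset=-\infty$.

If $y-t<h(\tau)-L\sqrt\tau$ for some $\tau$, then $P_W(x,y)$ is negligible by \eqref{eq:osc}. Assign every other $y\in I$ to the largest $\tau$ for which
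\begin{equation}\label{eq:free}
y-t\ge h(\tau)+2L\sqrt\tau.
\end{equation}
Only $O(L^3)$ values remain unassigned, and they become singletons. The values assigned to $\tau$ form an interval of length $O(L\sqrt\tau)$. For the last $\tau$ this follows from the length of $I$. For the others it follows from $-2L\sqrt\tau\le y-t-h(4\tau)<4L\sqrt\tau$. Cut this interval into $O(L^2)$ pieces of length at most $\sqrt\tau/L$.

Fix such a piece and a point $y_0$ in it. The absolute row sums of $P_{(s,t-\tau]}$ are at most $1$. So it suffices to approximate $P_{W'}(x',y)$ for each $x'$, with a common frequency. We may assume that $|y_0-x'-\tau|\le2L\sqrt\tau$, since otherwise it is negligible on the piece.

If $f(W')>0$, then $W'$ contains a knot, so $h(\tau)\ge0$. If $f(W')\sqrt\tau>1$, then by \eqref{eq:free} every path with $\Delta\le L\sqrt\tau$ has weight at most $e^{-L}$, and $P_{W'}(x',y)$ is negligible.

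Suppose therefore that $f(W')\sqrt\tau\le1$. Removing the indicators from the $\psi_j$ changes $P_{W'}(x',y)$ by at most $\E[e^{\Delta/\sqrt\tau}\one_{\Delta>2L\sqrt\tau}]$, which is negligible. The result is
\begin{equation}\label{eq:kernel}
\exp\Big[-\tau-\sum_{t_j\in W'}f_j(y-n_j)\Big]\frac{Q^{y-x'}}{(y-x')!},\qquad Q=\int_{W'}z(u)e^{f((t-\tau,u))}\,du.
\end{equation}
For $z=1$, this expression is at most $2$, and $\tau\le Q\le\tau+2\sqrt\tau$. For general $z$, it is consequently negligible if $|Q|<\tau-L\sqrt\tau$.

In the remaining case, take $\omega=\arg Q$, divide \eqref{eq:kernel} by $e^{\ii\omega y}$, and extend the factorial by the gamma function. On the complex disc $|y-y_0|\le2\sqrt\tau/L$, the logarithmic derivative is
\[
-f(W')+\log|Q|-\log(y-x')+O(1/\tau)=O(L/\sqrt\tau).
\]
So the function is bounded by a constant on the disc. Its Taylor polynomial of degree $L$ has error $O(2^{-L})$ on the piece.

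For the variable $x$, use $W'=(s,s+\tau]$, the height $x-s$, and column sums. The same kernel \eqref{eq:kernel} appears, and the frequency is $-\arg Q$.

Finally, a balanced binary tree over the cells supplies $h(\tau)$, $f(W')$ and, when it is needed, $Q$, from $O(\log(2K))$ stored values. The lengths $\tau$ and the thresholds need only be approximately as stated, so no exact comparison of real numbers is required.
\end{proof}

Theorem \ref{thm:pieces} controls absolute errors, whereas $\bar P_{(0,m]}(0,m)$ can be far smaller than $e^{-L}$. The next proof converts absolute errors on short stretches into a relative error for the whole.

\begin{theorem}\label{thm:eval}
In $KL^{O(1)}$ operations one can compute $V(q_1z_1,\ldots,q_Kz_K)$ with error at most a negligible multiple of $V(q)$. The same holds with any larger even number in place of $L$.
\end{theorem}

\begin{proof}
\emph{Step 1: comparison with pinned paths.} For knots $s<t$ and $W=(s,t]$, put $\kappa(W)=\bar P_W(s,t)$. The product of the $\kappa(W)$ over a partition at knots is at most $\kappa$ of the union. With $H=6m^{3/2}$, we claim that
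\begin{equation}\label{eq:pinned}
\sum_y\bar P_W(x,y)\le H\kappa(W)\qquad(x\ge s).
\end{equation}
Let $n=t-s$. A Poisson path started at $S(s)=s$ has exactly $n$ jumps in $W$, the $i$th by time $s+i-1/2$, with probability
\[
e^{-n}\,\frac{(n+1/2)^{n-1}}{2\,n!}\ge\frac1H .
\]
This is the volume formula of Pitman and Stanley (2002) for equally spaced bounds. Such a path satisfies $S(t_j)\ge n_j$ for all $t_j\in W$.

Apply (P3) to paths recorded at $s$ and at the $t_j\in W$, with the coordinatewise order. Their Poisson weights are log-supermodular, because the Poisson probabilities are log-concave. Take a path from $x$ that contributes to the left side of \eqref{eq:pinned}, and a path from $s$ to $t$ that satisfies the lower bounds. Their minimum goes from $s$ to $t$, and each factor $\psi_j$ is at least as large on it as on the first path. Their maximum starts at $x$, and the Poisson weights of all paths from $x$ sum to at most $1$. This proves \eqref{eq:pinned}.

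\emph{Step 2: blocks.} Starting at $s=0$, end a block $W=(s,t]$ at the first knot $t$ with $f(W)\sqrt{t-s}\ge1$, and continue from $t$. Since $f_K=1$, the blocks cover $(0,m]$. Each satisfies
\begin{equation}\label{eq:block}
\kappa(W)\ge m^{-C}.
\end{equation}
To see this, let $t'$ be the knot before $t$. Step 1 gives $\kappa((t',t])\ge1/H$. If $t'>s$, then $f((s,t'])\sqrt{t'-s}<1$. By \eqref{eq:osc}, those paths of Step 1 whose heights stay below $C\sqrt{t'-s}\log m$ have probability at least $1/(2H)$. Each has weight at least $m^{-C}$, which proves \eqref{eq:block}.

Also, by \eqref{eq:osc} and $f(W)\sqrt{t-s}\ge1$, the row $P_W(x,\cdot)$ is negligible when $x>s+2L\sqrt{t-s}$.

\emph{Step 3: one row of a block.} Fix $x$. The row $P_{(s,t_j]}(x,\cdot)$ is negligible outside a known interval of length $O(L+L\sqrt{t_j-s})$. By Theorem \ref{thm:pieces}, it is at negligible Euclidean distance from a known space of dimension $L^{O(1)}$. Proceed through the cells of the block. At each cell, multiply the current row by $P_{(t_{j-1},t_j]}$ and project orthogonally onto that space. Both maps are Euclidean contractions, so the errors only add.

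Each step costs $L^{O(1)}$ operations. Indeed, the one-cell matrix is a Poisson kernel in $y-x$ times $\psi_j(y)$. The kernel has an approximation as in Theorem \ref{thm:pieces}, applied without constraints. The function $\psi_j$ is approximated by Taylor polynomials on $O(L)$ intervals. Each required inner product is then a combination of $L^{O(1)}$ sums of a polynomial times $e^{\ii(\omega x+\omega'y)}$, over a region where $x$, $y$ and $y-x$ lie in given intervals. Two applications of the closed formula for $\sum_x x^de^{\ii\omega x}$ evaluate such a sum. We round the frequencies to multiples of $2\pi2^{-L}$, at a negligible cost in accuracy. Every nonzero denominator $1-e^{\ii\omega}$ then has modulus at least $2^{-L}$, and $L^{O(1)}$ bits suffice.

\emph{Step 4: a whole block.} Apply Theorem \ref{thm:pieces} in the variable $x$ on $[s,s+2L\sqrt{t-s}]$. Split pieces shorter than $L^4$ into singletons. On each other piece, remove the oscillating factor and interpolate at the integers nearest to $L+1$ Chebyshev nodes. By Markov's inequality, this interpolation has norm at most $2(L+1)$. Compute the rows at the nodes by Step 3.

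We obtain a matrix $\tilde P_W$, indexed by $x\ge s$ and $y\ge t$, as a sum of $L^{O(1)}$ explicit matrices of rank one. The absolute row sums of $\tilde P_W-P_W$ are at most a negligible $\delta$. The cost is $L^{O(1)}$ per cell.

\emph{Step 5: the product.} The $(0,m)$ entry of $\prod_W\tilde P_W$ is found with one matrix--vector product of dimension $L^{O(1)}$ per block. A floating-point error in such a product is equivalent to a negligible change of the stored rows at the nodes of the next block. We include it in $\delta$.

Expand the product using $\tilde P_W=P_W+(\tilde P_W-P_W)$. A term with $a$ error factors has at most $a+1$ runs of exact factors. Apply \eqref{eq:pinned} to the runs and \eqref{eq:block} to the error factors. The term is at most $H(Hm^C\delta)^a\kappa((0,m])$ in modulus. The total error is therefore at most
\[
H\big[(1+Hm^C\delta)^K-1\big]\,\kappa((0,m]),
\]
which is a negligible multiple of $\kappa((0,m])$. The result follows from \eqref{eq:poisson}. Only a lower bound on $L$ was used.
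\end{proof}

\section{COMPLEXITY}

Discrete Fourier inversion would take about $M^{D-1}$ values of $\Phi$. Theorem \ref{thm:slab} reduces this number to $L^{O(D)}$. The algorithm does not need to know the slabs in advance.

\begin{theorem}\label{thm:invert}
The probability $\Pr\{R=r^*\}$ can be computed with negligible error from $L^{O(D)}$ adaptively chosen values of $\Phi$, each given with negligible error, and $L^{O(D)}$ further operations.
\end{theorem}

\begin{proof}
Assume $D\ge2$, since otherwise the probability is $1$. The function $\Psi(\theta)=\Phi(\theta)e^{-\ii\theta\cdot r^*}$ is unchanged by a common rotation of the $\theta_i$. Its mean over the torus is the required probability.

The $\theta_i$ divide the circle into $D$ gaps. Cut the circle at one gap, with weight proportional to the $L$th power of its length. This gives
\[
\Pr\{R=r^*\}=(2\pi)^{1-D}\sum_{\text{orderings}}\int\chi(g)\Psi(g)\,dg_1\cdots dg_{D-1},\qquad\chi(g)=\frac{g_D^L}{\sum_ig_i^L}.
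\]
There are $D!$ orderings. The $g_i\ge0$ are the successive gaps, and $g_D=2\pi-\sum_{i<D}g_i\ge0$ is the gap that was cut.

Divide each axis into $[0,1/(ML^{25})]$ and $O(L^{26})$ further intervals whose endpoints have ratio $1+L^{-25}$. This gives $L^{O(D)}$ boxes. Discard every box that meets $g_D<\pi/(2D)$. On its part of the domain of integration, $g_D\le\pi/D$, and so $\chi\le2^{-L}$.

Consider a remaining box $\prod_i[a_i,a_i+h_i]$, and put $f=\chi\Psi$. Varying $g_i$ rotates the set $T_i$ of indices that follow gap $i$. If $a_i>0$, every point of the box $\alpha$-separates $T_i$, with $\alpha=a_i/(4D)$. By Theorem \ref{thm:slab}, up to a negligible error, the frequencies of $\Psi$ in $g_i$ lie within $L^{23}/\alpha\le1/h_i$ of some $\beta_i\in[-M,M]$, and the moduli of the coefficients sum to at most $1$. If $a_i=0$, this holds with $\beta_i=0$.

Moreover, $\chi$ is analytic and at most $2$ in modulus when $g_i$ is moved by a complex amount of modulus $L^{-3}$. Indeed, the largest gap is at least $2\pi/D$. The $L$th powers of gaps at least half as large change by factors $1+O(1/L)$, and the other powers are negligible in comparison.

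By Taylor expansion, on every line in the box parallel to axis $i$,
\begin{equation}\label{eq:line}
|f-e^{\ii\beta_ig_i}P(g_i)|\le\delta,\qquad\deg P\le2L,
\end{equation}
with $\delta$ negligible. The polynomial depends on the line, but $\beta_i$ does not. We take $\delta$ to bound the evaluation errors too.

Evaluate $f$ on the product grid with $2L+1$ Chebyshev nodes per axis. Let the largest modulus be $A$, attained at $g^*$. If $A\le\sqrt\delta$, interpolation of $e^{-\ii\beta\cdot g}f$, one axis at a time, shows that $f$ is negligible on the box. In that case discard the box.

Otherwise we estimate $\beta_i$. If $h_i\le1/M$, put $\tilde\beta_i=0$. If $h_i>1/M$, choose $\epsilon=\pm1/(2M)$ so that $g^*+\epsilon\mathbf e_i$ is in the box, and put
\[
\tilde\beta_i=\epsilon^{-1}\arg\frac{f(g^*+\epsilon\mathbf e_i)}{f(g^*)},
\]
using the principal argument. On the line through $g^*$, the polynomial in \eqref{eq:line} satisfies $|P|\le CLA$, and hence $|P'|\le CL^3A/h_i$. The ratio is therefore $e^{\ii\beta_i\epsilon}[1+O(L^3|\epsilon|/h_i+\sqrt\delta)]$. Since $|\beta_i\epsilon|\le1/2$, we obtain $|\tilde\beta_i-\beta_i|\le CL^3/h_i$. This bound also holds when $h_i\le1/M$.

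It follows that $e^{-\ii\tilde\beta\cdot g}f$ differs negligibly from a polynomial of degree $L^4$ on every line in the box parallel to an axis. Its Chebyshev interpolant of degree $L^4$ in each variable thus has negligible error on the box. Multiply the interpolant by $e^{\ii\tilde\beta\cdot g}$ and integrate. Each term is a product of elementary one-dimensional integrals, computable to the required accuracy in $L^{O(1)}$ operations. Since $D!\le L^D$, the total cost is as stated.
\end{proof}

\begin{theorem}\label{thm:main}
Let $m$ independent observations come from $N$ arbitrary populations, with sample sizes and ranks given in binary and cell probabilities given as ratios of $B$-bit integers. A deterministic algorithm computes a floating-point number $\hat F$ with $|\hat F-F|\le2^{-b}F$ in
\[
(N+k)\,[D(b+B+\log m)]^{O(D)}
\]
bit operations, where $D\le\min(N,k+1)$.
\end{theorem}

\begin{proof}
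The function $\varphi$ can be evaluated to $L^{O(1)}$ bits in $(N+K)L^{O(1)}$ operations. In Case 1 this follows from Theorem \ref{thm:eval}, with Stirling's series for the large factorials. In Case 2 it follows from the product formula for $Z$. The same holds for $\Phi$, with absolute error.

By (P4), $L^{O(1)}$ evaluations produce a point $\xi$ as in Theorem \ref{thm:tilt}. Theorem \ref{thm:invert} then gives $\Pr\{R=r^*\}$ with negligible error. This probability is at least $(mL)^{-O(D)}$, so the relative error is negligible too. Multiplication by $e^{\varphi(\xi)}$ gives $F$ with relative error below $2^{-b-2}$, as required in Section 2.
\end{proof}

For example, consider a step-up procedure with critical values $c_1\le\cdots\le c_m$, applied to independent $p$-values from a fixed number of populations. As in Roquain and Villers (2011), the probability of exactly $r_s$ rejections from each population $s$ is
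\[
\prod_s\binom{m_s}{r_s}G_s(c_r)^{r_s}\cdot\Pr\{Y'_j>c_{r+j}\text{ for }1\le j\le m-r\},
\]
where $r=\sum r_s$ and the $Y'_j$ are the order statistics of the remaining observations. Reversing the order of the cells puts the last factor in the form of Theorem \ref{thm:main}. The cost is polynomial in $b+B+\log m$ for each distinct critical value.

The last theorem shows that neither the one-sided form of the event nor the bound on $D$ can be removed from the polynomial-time statement, unless all of \#P can be computed in polynomial time.

\begin{theorem}\label{thm:hard}
Let sample sizes and ranks be given in binary, and $b$ in unary. Computing either of the following with relative error $2^{-b}$ is \#P-hard under Turing reductions:
\begin{enumerate}
\item[(a)] the probability $\Pr\{y'_j<Y_{n_j}\le y_j,\ j=1,\ldots,k\}$, for two populations;
\item[(b)] the distribution function $F$, when $N$ and $k$ are both unrestricted.
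\end{enumerate}
\end{theorem}

\begin{proof}
(a) Given binary integers $t\ge1$ and $0\le a_1,\ldots,a_r\le t$, it is \#P-hard to count the integer vectors $u$ with $0\le u_i\le a_i$ and $\sum u_i=t$. These are the contingency tables with two rows (Dyer et al., 1997).

Put $A=100(t+1)^{r+2}$. Take $rA+t$ observations uniform on $\bigcup_{i\le r}(2i-2,2i-1]$, and $rA-t$ observations uniform on $\bigcup_{i\le r}(2i-1,2i]$. Consider the rectangle given by
\[
Y_{(2i-1)A}\le2i-1<Y_{(2i-1)A+a_i+1}\quad(i\le r),\qquad Y_{2iA}\le2i<Y_{2iA+1}\quad(i<r).
\]
It occurs exactly when cells $2i-1$ and $2i$ contain $A+u_i$ and $A-u_i$ observations, for one of the vectors $u$ being counted. Its probability is
\[
\Gamma\sum_u\prod_i\frac{(A!)^2}{(A+u_i)!\,(A-u_i)!},
\]
where $\Gamma$ does not depend on the $a_i$. Each product lies between $1-t^2/A$ and $1$, and there are at most $(t+1)^r$ terms. For $(a_1,\ldots,a_r)=(t,0,\ldots,0)$ there is exactly one term. Compute both probabilities with $b=\lceil\log_2A\rceil$. The integer nearest to their ratio is the required count.

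(b) Let $\mathbf A$ be an $m\times m$ matrix of zeros and ones, and put $t=4m^m$. Take $N=k=m$, $n_j=j$, and $p_{sj}=\mathbf A_{sj}t^{j-m-1}$ for $j\le m$, with the remaining mass in cell $m+1$. In an admissible assignment of observations to cells, the cell indices sum to at most $m(m+1)/2$, with equality exactly for permutations. Hence
\[
0\le t^{m(m+1)/2}F-\operatorname{per}\mathbf A\le m^m/t=1/4 .
\]
So $O(m\log m)$ digits of $F$ determine the permanent, which is \#P-hard (Valiant, 1979).
\end{proof}

The powers of $L$ in the proofs are large, and no attempt was made to reduce them. Theorem \ref{thm:main} is a worst-case bound on the growth of the cost. The algorithm has not been implemented, and we make no claim about its speed at moderate sample sizes.

\section*{REFERENCES}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ahlswede, R. and Daykin, D. E. (1978). An inequality for the weights of two families of sets, their unions and intersections. \emph{Z. Wahrsch. Verw. Gebiete} 43, 183--185.
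\item Bapat, R. B. and Beg, M. I. (1989). Order statistics for nonidentically distributed variables and permanents. \emph{Sankhy\=a A} 51, 79--93.
\item Barvinok, A. and Hartigan, J. A. (2010). Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. \emph{Adv. Appl. Math.} 45, 252--289.
\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. \emph{J. Roy. Statist. Soc. B} 57, 289--300.
\item Boncelet, C. G. (1987). Algorithms to compute order statistic distributions. \emph{SIAM J. Sci. Statist. Comput.} 8, 868--876.
\item Br\"and\'en, P. and Huh, J. (2020). Lorentzian polynomials. \emph{Ann. of Math.} 192, 821--891.
\item Br\"and\'en, P., Leake, J. and Pak, I. (2023). Lower bounds for contingency tables via Lorentzian polynomials. \emph{Israel J. Math.} 253, 43--90.
\item Chen, X. and Liu, K. (2026). An FPRAS for counting common bases of two matroids. arXiv:2610.06724.
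\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2016). The Fourier transform of Poisson multinomial distributions and its algorithmic applications. \emph{Proc. 48th ACM STOC}.
\item Dyer, M., Kannan, R. and Mount, J. (1997). Sampling contingency tables. \emph{Random Structures Algorithms} 10, 487--506.
\item Galgana, R., Shi, C., Greenwald, A. and Oyakawa, T. (2021). A dynamic program for computing the joint cumulative distribution function of order statistics. \emph{Proc. SIAM ACDA}.
\item Glueck, D. H., Karimpour-Fard, A., Mandel, J., Hunter, L. and Muller, K. E. (2007). Fast computation by block permanents of cumulative distribution functions of order statistics from several populations. arXiv:0705.3851.
\item Gr\"otschel, M., Lov\'asz, L. and Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.
\item Karlin, S. and McGregor, J. (1959). Coincidence probabilities. \emph{Pacific J. Math.} 9, 1141--1164.
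\item Khmaladze, E. and Shinjikashvili, E. (2001). Calculation of noncrossing probabilities for Poisson processes and its corollaries. \emph{Adv. Appl. Probab.} 33, 702--716.
\item Kiah, H. M., Vardy, A. and Yao, H. (2021). Computing permanents on a trellis. arXiv:2107.07377.
\item Moscovich, A. (2020). Fast calculation of $p$-values for one-sided Kolmogorov--Smirnov type statistics. arXiv:2009.04954.
\item OpenAI (2026). Approximate counting of common bases of two matroids. Preprint, github.com/openai/math.
\item Pitman, J. and Stanley, R. P. (2002). A polytope related to empirical distributions, plane trees, parking functions, and the associahedron. \emph{Discrete Comput. Geom.} 27, 603--634.
\item Roquain, E. and Villers, F. (2011). Exact calculations for false discovery proportion with application to least favorable configurations. \emph{Ann. Statist.} 39, 584--612.
\item Sheffield, S. (2005). Random surfaces. \emph{Ast\'erisque} 304.
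\item Valiant, L. G. (1979). The complexity of computing the permanent. \emph{Theoret. Comput. Sci.} 8, 189--201.
\item von Schroeder, J. and Dickhaus, T. (2020). Efficient calculation of the joint distribution of order statistics. \emph{Comput. Statist. Data Anal.} 144, 106899.
\end{list}

\end{document}
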